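# Sharp Error Rates and Saturation of Curvature Regularization for Missing Data Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CURE and WeCURE models of Dong, Ju, Lu and Shi fill in missing values by minimizing a graph Dirichlet energy plus $\lambda$ times a graph biharmonic energy. We determine how accurate they are, and how much other label weights or higher orders can gain. We take $n$ uniform samples from a bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$, and a fixed kernel whose bandwidth tends to zero above the connectivity scale. A nonzero smooth compactly supported function is observed without noise at a fixed fraction $\beta$ of the samples. We find the mean square error with its leading constant. For fixed $\lambda$, the best root mean square error of WeCURE has order $n^{-2/(d+2)}$, as without the curvature term. The one exception is $\lambda=\frac12+\frac1{1-\beta}$, where two biases cancel and the order is $n^{-4/(d+6)}$. No other label weights do better. More generally, no label-weighted graph Sobolev energy of order at most $s$ beats $n^{-2s/(d+4s-2)}$, even if its weights are chosen with knowledge of the target, and this rate is attained. In particular, no fixed order beats $n^{-1/2}$.

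## 1. Introduction

In missing data recovery, a function $g$ is known on a subset $S$ of a point cloud $P$ and must be estimated on $U=P\setminus S$. Graph methods do this by minimizing a smoothness energy among functions that agree with $g$ on $S$. The Dirichlet energy is used in harmonic extension [18] and in the low dimensional manifold model (LDMM) [10]. The weighted nonlocal Laplacian (WNLL) [12] multiplies the contribution of the labeled points by $|P|/|S|$.

Dong, Ju, Lu and Shi [3] added a curvature term, the squared graph Laplacian, to these two energies. The resulting models are called CURE and WeCURE, and the weighted one performs best in most of their experiments. Their theory concerns uniform samples with a fixed fraction of labels. It gives $\Gamma$-convergence of a rescaled energy, first as $n=|P|\to\infty$ and then as the bandwidth $\varepsilon\to0$, but no estimate of the recovery error.

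### 1.1. Order of Accuracy

We study the energy of [3, Section 2] under the sampling model of [3, Section 5], with $n\to\infty$ and $\varepsilon\to0$ together. The target is any nonzero $g\in C_c^\infty$, and the error is the root mean square on $U$. Write $m=|S|$ and $\beta=m/n$, and assume that $\beta$ stays away from $1$. We prove three results.

1. **The exact error** (Theorem 3.1). When $m\varepsilon^d\ge C\log n$ and $\lambda$ is bounded, the error of WeCURE has order
$$|\lambda-\lambda_*|\,\varepsilon^2+\varepsilon^4+\frac{\varepsilon}{\sqrt{m\varepsilon^d}},\qquad \lambda_*=\frac12+\frac1{1-\beta}.$$
The label weight gives the curvature term a second order bias, opposite in sign to that of the Dirichlet term. At $\lambda_*$ they cancel. This value does not depend on the target, the dimension or the normalized kernel, and $\beta\to0$ is allowed.

2. **A sharp lower bound for all label weights and orders** (Theorem 3.2). Let $\beta$ be fixed and $n\varepsilon^d\gtrsim\log n$. Every label-weighted energy of order at most $s$, as defined in Section 2.3, has error at least $c\,n^{-2s/(d+4s-2)}$. This rate is attained. For $s=2$, WeCURE at $\lambda_*$ attains it.

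3. **What is needed to go further** (Proposition 3.3). For a smooth kernel, adding weights that depend on the positions of the points brings WeCURE at $\lambda_*$ arbitrarily close to the exponent $4/d$.

### 1.2. Other Related Works

The closest error estimates concern the Dirichlet energy. Shi, Wang and Osher [13] prove an $O(\varepsilon)$ bound for WNLL. Calder, Slepčev and Thorpe [2] prove an $O(\varepsilon/\sqrt\beta)$ bound, up to logarithms, for harmonic extension. These are upper bounds in the maximum norm, in settings where labels may be confined to a subregion. In our setting and norm, the case $\lambda=0$ of Theorem 3.1 replaces first order bounds by an asymptotic equality.

Powers of the graph Laplacian were proposed for semi-supervised learning in [17]. Their continuum limits and their well-posedness with finitely many labels are studied in [4, 16], and the graph $p$-biharmonic equation is studied in [11]. Upper bounds for poly-Laplacian regression, with noisy labels at every point, are given in [5]. We know of no earlier two-sided error estimate for CURE or WeCURE, and of no lower bound that is uniform over label weights.

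Several ingredients are classical. The size of the pointwise fluctuation of a graph Laplacian was found by Singer [14]. The cancellation at $\lambda_*$ resembles twicing in kernel smoothing [15]. Saturation is a familiar feature of regularization; see [6] for noiseless kernel ridge regression. Proposition 3.3 uses the standard idea of positive quadrature weights on scattered points, as in [7].

### 1.3. Organization of the Paper

Section 2 defines the models. Section 3 states the results, and Section 4 lists what remains open. All proofs are in the appendices.

## 2. Weighted Curvature Regularization: Setting and Models

### 2.1. Setting

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain of volume one. Let $P=\{x_1,\dots,x_n\}$ consist of independent uniform samples, and let $S=\{x_1,\dots,x_m\}$. Fix a nonzero $g\in C_c^\infty(\Omega)$.

We call $U$ and $S$ the two *types*. Put $n_S=m$, $n_U=n-m$ and $\pi_b=n_b/n$. Let $\mu$ and $\mu_b$ be the uniform probability measures on $P$ and on the type $b$. The norm and inner product of $L^2(\mu_b)$ carry the subscript $b$.

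The kernel $\eta:\mathbb R^d\to[0,\infty)$ is radial, radially non-increasing, compactly supported, and positive and continuous at $0$. We normalize it by $\int\eta=1$, and set $\eta_\varepsilon=\varepsilon^{-d}\eta(\cdot/\varepsilon)$ and $\sigma=\frac12\int\eta(h)h_1^2\,dh$. The graph Laplacian is
$$Lf(x)=\int\eta_\varepsilon(x-y)\big(f(x)-f(y)\big)\,d\mu(y).$$
Interior degrees are thus close to one, which fixes the units of $\lambda$ below.

Positive constants $c,C$ may depend on $\Omega,\eta,g$ and on parameters declared fixed. The constant $C_0$ is sufficiently large and depends only on $\Omega$ and $\eta$.

### 2.2. CURE and WeCURE

Let $D=1$ on $U$ and $D=\gamma\ge1$ on $S$. For $\lambda\ge0$, minimize
$$\frac12\iint D(x)\eta_\varepsilon(x-y)\big(u(x)-u(y)\big)^2d\mu\,d\mu+\lambda\int D\,(Lu)^2d\mu \tag{2.1}$$
subject to $u=g$ on $S$. The choice $\gamma=1$ is CURE, and $\gamma=1/\beta$ is WeCURE. At $\lambda=0$ they become LDMM and WNLL. We use the parameter
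$$\kappa=\beta(\gamma-1),$$
which is $0$ for CURE and $1-\beta$ for WeCURE.

### 2.3. General Label Weights and Higher Orders

A *label-weighted energy of order at most $s$* is a sum $E_1+\dots+E_s$, where
$$E_{2i}(u)=\int w_{2i}(x)\,(L^iu)^2d\mu,$$
$$E_{2i+1}(u)=\frac12\iint w_{2i+1}(x,y)\,\eta_\varepsilon(x-y)\big(L^iu(x)-L^iu(y)\big)^2d\mu\,d\mu .$$
The weights are nonnegative and depend on their arguments only through their types. We may take $w_{2i+1}$ symmetric. We may also take $w_1(S,S)=0$, since that term is constant under the constraint $u=g$ on $S$. The remaining weights must not all vanish.

Call this class $\mathcal E_s$. Up to an additive constant, every energy (2.1) belongs to $\mathcal E_2$, and $\int uL^su\,d\mu$ belongs to $\mathcal E_s$.

## 3. Asymptotic Analysis

The error solves a linear system whose right-hand side is the residual of $g$. We show that this residual is, to leading order, a deterministic bias plus two independent fluctuations, one from each type. The three parts are asymptotically orthogonal. Hence weights can cancel terms of the bias, but cannot cancel the bias against the fluctuations.

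Let $\hat\eta(\xi)=\int\eta(h)e^{-i\xi\cdot h}dh$. Define a finite measure $\nu$ on $[0,2]$ by
$$\int f\,d\nu=\frac1{d(2\pi)^d}\int_{\mathbb R^d} f\big(1-\hat\eta(\xi)\big)\,|\nabla\hat\eta(\xi)|^2d\xi .$$
For the energy (2.1), define the polynomials
$$\begin{aligned}
q_U(t)&=(1-\beta)\big[1+\lambda(t-\kappa(1-t))\big],\\
q_S(t)&=\beta\big[1+\lambda(t-\kappa(1-t))\big]+\kappa/2,\\
p(t)&=t\,(q_U+q_S)(t)=(1+\kappa/2-\lambda\kappa)\,t+\lambda(1+\kappa)\,t^2,\\
\alpha(t)&=\beta+\kappa/2+(1-\beta)t+\lambda\big[\beta+(1-\beta)t^2+\kappa(1-\beta)(1-t)^2\big].
\end{aligned}$$
Set $V_b=\int(q_b/\alpha)^2d\nu$ and $\delta=\varepsilon/\sqrt{m\varepsilon^d}$.

**Theorem 3.1 (Exact error).** *Fix $K\ge2$. Let $m,\varepsilon,\gamma,\lambda$ be deterministic sequences such that $\varepsilon\to0$, $m\varepsilon^d\ge C_0\log n$ and*
$$\beta\le1-\frac1K,\qquad 0\le\kappa\le K,\qquad \beta+\frac{\kappa}{1+\lambda}\ge\frac1K. \tag{3.1}$$
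*With probability tending to one, (2.1) has a unique constrained minimizer $u$. It satisfies*
$$\|u-g\|_U^2=(1+o_{\mathbb P}(1))\left[\frac{\|p(-\sigma\varepsilon^2\Delta)g\|_{L^2}^2}{\alpha(0)^2}+\varepsilon^{2-d}\|\nabla g\|_{L^2}^2\Big(\frac{V_U}{n-m}+\frac{V_S}{m}\Big)\right]. \tag{3.2}$$
*In particular, with probability tending to one,*
$$\|u-g\|_U\asymp\frac{|1+\kappa/2-\lambda\kappa|}{1+\lambda}\,\varepsilon^2+\varepsilon^4+\delta. \tag{3.3}$$

For fixed $\beta\in(0,1)$, condition (3.1) covers CURE and WeCURE with any sequence $\lambda\ge0$. It also covers WNLL, and WeCURE with bounded $\lambda$, when $\beta\to0$. For fixed $\beta$, optimizing (3.3) over the admissible bandwidths gives the following table.

| Model | Error | Best rate |
|---|---|---|
| LDMM, WNLL, or CURE with bounded $\lambda$ | $\varepsilon^2+\delta$ | $n^{-2/(d+2)}$ |
| WeCURE with fixed $\lambda\ne\lambda_*$, or with $\lambda\to\infty$ | $\varepsilon^2+\delta$ | $n^{-2/(d+2)}$ |
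| WeCURE with $\lambda=\lambda_*+O(\varepsilon^2)$ | $\varepsilon^4+\delta$ | $n^{-4/(d+6)}$ |
| CURE with $\lambda\gtrsim\varepsilon^{-2}$ | $\varepsilon^4+\delta$ | $n^{-4/(d+6)}$ |

The last two rates are strictly faster when $d\ge3$. The scaling $\lambda\asymp\varepsilon^{-2}$ is the one that balances the two terms of the continuum CURE energy. At that scaling, the label weight lowers the order of the bias from four to two.

**Theorem 3.2 (Saturation).** *Fix an integer $s\ge1$ and constants $K\ge2$, $c_0>0$. Suppose that $1/K\le\beta\le1-1/K$ and $n\varepsilon^d\ge c_0\log n$. With probability at least*
$$1-C\Big(\varepsilon^2+\frac1{n\varepsilon^d}\Big),$$
*every constrained minimizer $u$ of every energy in $\mathcal E_s$ satisfies*
$$\|u-g\|_U\ \ge\ c\Big(\varepsilon^{2s}+\frac{\varepsilon}{\sqrt{n\varepsilon^d}}\Big)\ \ge\ c\,n^{-\frac{2s}{d+4s-2}}. \tag{3.4}$$
*If also $m\varepsilon^d\ge C_0\log n$, then with the same probability bound the minimizer of $\int uL^su\,d\mu$ has error at most $C(\varepsilon^{2s}+\varepsilon/\sqrt{n\varepsilon^d})$. Thus the last rate in (3.4) is attained at $\varepsilon=n^{-1/(d+4s-2)}$.*

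**Remarks.**

1. One event serves for all weights, so they may be chosen after seeing the sample and $g$.
2. The bandwidth may also be chosen afterwards, from a geometric grid of fixed ratio in $[(c_0\log n/n)^{1/d},\varepsilon_n]$ with $\varepsilon_n\to0$. Indeed, the failure probabilities sum to $O(\varepsilon_n^2+1/\log n)$. Since $c_0$ is arbitrary, this range reaches the scale at which isolated vertices appear [9].
3. The exponent $2s/(d+4s-2)$ never exceeds $1/2$. For $d=2$ it equals $1/2$ for every $s$, a rate already achieved by copying the nearest label.

The fluctuation term can be made negligible by weights that see the positions of the points.

**Proposition 3.3 (Quadrature weights).** *Assume that $\eta\in C^\infty(\mathbb R^d)$; here $g\in C_c^4(\Omega)$ suffices. Fix $K\ge2$ and an integer $R\ge1$. Let $\beta\le1-1/K$, $\gamma=1/\beta$ and $\lambda=\lambda_*$. For a large constant $C_1$, suppose that $\ell=(C_1\log n/m)^{1/d}\to0$, and take $\varepsilon=\ell^{R/(R+4)}$.*

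*With probability tending to one, there are weights $\omega:P\to[\frac12,\frac32]$, computed without using $g$, with the following property. If $\mu$ is replaced by $\omega\mu$ in $L$ and in (2.1), then the minimizer satisfies*
$$\|u-g\|_U\le C\Big(\frac{\log n}{m}\Big)^{\frac4d\cdot\frac R{R+4}}.$$

For comparison, $m^{-4/d}$ is the optimal worst-case $L^2$ rate for recovering a function of smoothness four from $m$ values [8].

## 4. Conclusion and Future Work

For uniform samples, a fixed label fraction and smooth compactly supported targets, the best rate available to CURE, WeCURE and all their label reweightings is $n^{-4/(d+6)}$. WeCURE reaches it at an explicit bounded value of $\lambda$. Higher orders improve the rate when $d\ge3$, but not beyond $n^{-1/2}$.

We have not treated variable densities, curved manifolds, boundary layers, or the nearest neighbor and patch graphs used in the experiments of [3]. It would be useful to know whether a local version of $\lambda_*$ works on those graphs. The best rate over all weights when $\beta\to0$ is also not determined here.

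## Appendix A. Preliminaries

Throughout this appendix, $\varepsilon$ is small, $\beta\le1-1/K$, and $k:=m\varepsilon^d\ge\max(1,c\log n)$. Put
$$\rho=\varepsilon^2+1/k,\qquad \delta_b=\varepsilon^{1-d/2}n_b^{-1/2}.$$
Then $n_b\varepsilon^d\ge ck$, $\delta_S=\delta$ and $\delta_U\le C\delta$.

We use the Chernoff and Bernstein inequalities, and the Efron–Stein inequality [1]
$$\operatorname{Var}Z\le\tfrac12\sum_l\mathbb E\big(Z-Z^{(l)}\big)^2.$$
Here $Z$ is a square integrable function of independent variables, and $Z^{(l)}$ is its value after the $l$th variable is resampled.

### A.1. Graph Operators and Their Symbols

For a type $b$, define
$$W_bf(x)=\int\eta_\varepsilon(x-y)f(y)\,d\mu_b(y),\qquad \deg_b=W_b1,\qquad L_bf=\deg_b\cdot f-W_bf.$$
Then $L=\pi_UL_U+\pi_SL_S$.

Chernoff's inequality and a union bound show that, with probability at least $1-Cn^{-2}$,
$$\deg_U,\ \deg_S\le C\quad\text{on }P. \tag{A.1}$$
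The kernel is bounded below near $0$, and a small ball centered in the Lipschitz domain $\Omega$ has a fixed fraction of its volume in $\Omega$. So if $k\ge C_0\log n$, the same argument also gives
$$\deg_S\ge c\quad\text{on }U. \tag{A.2}$$

We have $|W_bf|^2\le\deg_b\cdot W_b(f^2)$ and $\int W_b(f^2)\,d\mu_a=\int f^2\deg_a\,d\mu_b$. Therefore, under (A.1), $L_U$ and $L_S$ are bounded by $C$ in the norm $\|f\|_U+\|f\|_S$.

Let $Tf=f-\eta_\varepsilon*f$ for functions on $\mathbb R^d$. Let $1_b$ denote multiplication by the indicator of $b$. Regard a function on $P$ as a pair, with one component for each type. Replacing $\deg_b$ by $1$, $W_b$ by $I-T$ acting on the component $b$, and then $T$ by a scalar $t$, gives the $2\times2$ *symbols*
$$\overline{1_b}=\mathbf e_b\mathbf e_b^\top,\qquad \overline{L_b}(t)=I-(1-t)\mathbf 1\mathbf e_b^\top .$$
Here $\mathbf e_U,\mathbf e_S$ is the standard basis and $\mathbf 1=\mathbf e_U+\mathbf e_S$. Note that $\overline{L_b}\mathbf 1=t\mathbf 1$. A noncommutative polynomial in $1_U,1_S,L_U,L_S$ receives its symbol by substitution.

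For polynomials $f_U,f_S$, put $f(t)=t\,(f_U+f_S)(t)$ and
$$Q(f_U,f_S)=\|f(-\sigma\varepsilon^2\Delta)g\|_{L^2}^2+\|\nabla g\|_{L^2}^2\sum_b\delta_b^2\int f_b^2\,d\nu .$$
Both theorems follow from the next estimate.

**Proposition A.1.** *Fix $J$. There is a random variable $X\ge0$ with $\mathbb EX^2\le C\rho$ such that the following holds under (A.1). Let $A=A_UL_U+A_SL_S$, where $A_U,A_S$ are any polynomials in $1_U,1_S,L_U,L_S$ with degrees and coefficients bounded by $J$. Put $f_b=\mathbf e_U^\top\overline{A_b}\mathbf 1$ and $Q=Q(f_U,f_S)$. Then*
$$\big|\,\|Ag\|_U-\sqrt Q\,\big|\le X\big(\sqrt Q+\delta\big).$$

### A.2. Moment Estimates

Let $\chi(x,y)=\varepsilon^{-d}\mathbb 1\{|x-y|\le C\varepsilon\}$, where $C$ may increase from line to line. Exponents of $T$ range over a fixed finite set.

The function $Y_b=L_bg$ is defined on all of $\mathbb R^d$ and has mean $Tg$. Put $N_b=Y_b-Tg$ and
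$$H_j(\cdot,y)=T^j\big[\eta_\varepsilon(\cdot-y)(g(\cdot)-g(y))\big],\qquad h_j(x,y)=H_j(x,y)-T^{j+1}g(x).$$
Then
$$T^jN_b(x)=\frac1{n_b}\sum_{y\in b}h_j(x,y),\qquad \int_\Omega h_j(x,y)\,dy=0,\qquad |H_j|\le C\varepsilon\chi .$$
All these functions vanish unless $x$ is within $C\varepsilon$ of $\operatorname{supp}g$, so the boundary plays no role.

Define the *normalized fields*
$$B_j=\varepsilon^{-2j}T^jg\quad(j\ge1),\qquad Z_{b,j}=\delta_b^{-1}T^jN_b\quad(j\ge0).$$
They have three properties.

**(P1)** By Taylor's formula and the symmetry of $\eta$, $B_j=(-\sigma\Delta)^jg+O(\varepsilon^2)$ uniformly.

**(P2)** Moving one sample of type $b$ from $y$ to $y'$ changes $Z_{b,j}(x)$ by at most
$$C\varepsilon^{d/2}n_b^{-1/2}\big(\chi(x,y)+\chi(x,y')\big)\le Ck^{-1/2}.$$

**(P3)** We have $\mathbb E|Z_{b,j}(x)|^4\le C$, and $\mathbb E|\deg_b(x)-1|^4\le Ck^{-2}$ for $x$ near $\operatorname{supp}g$. Both bounds remain true conditionally on a bounded number of samples.

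To see (P3), note that $Z_{b,j}(x)$ and $\sqrt k(\deg_b(x)-1)$ are sums of independent centered terms of size at most $Ck^{-1/2}$, with bounded total variance. Fixing a bounded number of terms changes each sum by at most $Ck^{-1/2}$.

**Lemma A.2.** *For $F=T^jY_b$ and any types $a,b,b'$,*
$$\mathbb E\|(\deg_{b'}-1)F\|_a^2+\mathbb E\|W_{b'}F-\eta_\varepsilon*F\|_a^2\le C\delta^2\rho .$$

*Proof.* Condition on the sample $x$ at which the functions are evaluated, and split $F=T^{j+1}g+T^jN_b$. The first part is deterministic and is $O(\varepsilon^2)$. The variance bound for an independent sum shows that it contributes at most $C\varepsilon^4/k=C\delta^2\varepsilon^2$ to both terms.

For $F=T^jN_b$, the first term is at most $C\delta^2/k$ by (P3) and Cauchy–Schwarz. For the second, write
$$W_{b'}F(x)-\eta_\varepsilon*F(x)=\frac1{n_{b'}n_b}\sum_{y\in b'}\sum_{z\in b}\Psi(y,z),$$
$$\Psi(y,z)=\eta_\varepsilon(x-y)h_j(y,z)-\int\eta_\varepsilon(x-y')h_j(y',z)\,dy' .$$
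The kernel $\Psi$ has mean zero in each variable, and
$$|\Psi(y,z)|\le C\varepsilon\,(1+\chi(x,y))(1+\chi(x,z)).$$

Consider first the terms in which $x,y,z$ are distinct samples. Two of them are orthogonal unless they involve the same unordered pair $\{y,z\}$. Their contribution therefore has second moment at most $C\varepsilon^{2-2d}/(n_{b'}n_b)\le C\varepsilon^2/k^2$.

The other terms have $y=z$, $y=x$ or $z=x$. Bounding one factor $1+\chi$ by $C\varepsilon^{-d}$ shows that their contribution is at most
$$\frac{C\varepsilon}k\int(1+\chi(x,\cdot))\,d(\mu_U+\mu_S).$$
The integral has bounded second moment, because $k\ge1$. Since $\varepsilon^2/k^2=\delta^2/k$, the lemma follows. ∎

**Lemma A.3.** *Let $G$ be the Gram matrix in $L^2(\mu_U)$ of a fixed finite family of normalized fields. Let $G_\infty$ be block diagonal, with entries*
$$\big\langle(-\sigma\Delta)^ig,(-\sigma\Delta)^jg\big\rangle_{L^2}\ \text{ for }(B_i,B_j),\qquad \|\nabla g\|_{L^2}^2\int t^{i+j}d\nu\ \text{ for }(Z_{b,i},Z_{b,j}).$$
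*Then $G_\infty$ is positive definite, and $\mathbb E|G-G_\infty|^2\le C\rho$.*

*Proof. Positivity.* The Fourier transform of $g$ is nonzero on an open set, so the functions $\Delta^jg$ are linearly independent. The function $\hat\eta$ is real analytic and nonconstant, so its level sets are null. Thus $\nu$ is nonzero and has no atoms, and every nonzero polynomial has positive norm in $L^2(\nu)$.

*Means.* Let $F,F'$ be normalized fields. When evaluating them at a sample $x$, replace that sample in their definition by an independent copy. By (P2) and (P3),
$$\mathbb E\langle F,F'\rangle_U=\int_\Omega\mathbb E[F(x)F'(x)]\,dx+O(k^{-1/2}).$$
The integral vanishes for fields from different blocks, by centering and independence. For $B_i,B_j$, use (P1). For $Z_{b,i},Z_{b,j}$, it equals
$$\varepsilon^{d-2}\iint H_iH_j\,dx\,dy+O(\varepsilon^{d+2}).$$
Expanding $g$ at $y$ gives
$$H_j(x,y)=\varepsilon^{1-d}\,\nabla g(y)\cdot\varphi_j\Big(\frac{x-y}\varepsilon\Big)+O\big(\varepsilon^2\chi(x,y)\big),$$
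where $\varphi_0(h)=h\eta(h)$ and $\varphi_{j+1}=\varphi_j-\eta*\varphi_j$. We have $\hat\varphi_j=\sqrt{-1}\,(1-\hat\eta)^j\nabla\hat\eta$. By Plancherel's identity and radial symmetry, the mean is therefore $\|\nabla g\|_{L^2}^2\int t^{i+j}d\nu+O(\varepsilon+k^{-1/2})$.

*Variances.* Resample a point $y$ of type $b$ to $y'$. If $b=U$, its own summand in $\langle F,F'\rangle_U$ changes by $O(1/n_U)$ in $L^2(\mathbb P)$. By (P2), the other summands change in total by at most
$$C\varepsilon^{d/2}n_b^{-1/2}\cdot\frac1{n_U}\sum_{x\in U\setminus\{y\}}\big(\chi(x,y)+\chi(x,y')\big)\,\Xi(x).$$
Here $\Xi$ is the sum of $|F|$ and $|F'|$ before and after resampling.

Expand the square of the last average, and condition each term on $y,y'$ and its two evaluation points. By (P3), the second moment of the average is at most $C(1+1/(n_U\varepsilon^d))\le C$. The Efron–Stein inequality now gives
$$\operatorname{Var}\langle F,F'\rangle_U\le C(\varepsilon^d+1/n_U)\le C\varepsilon^2.\qquad∎$$

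### A.3. Proof of Proposition A.1

We have $Ag=A_UY_U+A_SY_S$. Let $(F_U,F_S)$ be a pair whose components are linear combinations of the functions $T^jY_b$. On points of type $a$,
$$L_{b'}(F_U,F_S)=\big[F_a-(I-T)F_{b'}\big]+(\deg_{b'}-1)F_a-\big(W_{b'}F_{b'}-\eta_\varepsilon*F_{b'}\big).$$
The bracket is the action of $\overline{L_{b'}}(T)$, and it is again such a combination. Lemma A.2 controls the other two terms. The operators $1_U,1_S$ agree exactly with their symbols, and all four operators are bounded under (A.1).

Induction on the length of each monomial therefore gives
$$\big\|Ag-f_U(T)Y_U-f_S(T)Y_S\big\|_U\le X_1\delta .$$
Here $X_1$ is $C/\delta$ times the sum of finitely many norms from Lemma A.2. It does not depend on $A$, and $\mathbb EX_1^2\le C\rho$.

The function $f_U(T)Y_U+f_S(T)Y_S=f(T)g+\sum_bf_b(T)N_b$ is a linear combination of normalized fields. If $v$ is its coefficient vector, its squared norm is $v^\top Gv$, while $Q=v^\top G_\infty v$. Since $G_\infty$ is fixed and positive definite,
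$$|v^\top Gv-Q|\le C|G-G_\infty|\,Q.$$
Take $X=X_1+C|G-G_\infty|$ and apply Lemma A.3. ∎

## Appendix B. Proofs of the Main Results

### B.1. Proof of Theorem 3.1

*The linear system.* For a symmetric weight $w$ on pairs of types, let
$$L_w=\sum_{a,b}w(a,b)\,\pi_b\,1_aL_b.$$
The energy (2.1) equals $\int uMu\,d\mu$ for the self-adjoint operator $M=L_w+\lambda LDL$, where $w(a,b)=\frac12(D(a)+D(b))$. Since $1_UL1_S=\beta\,1_UL_S1_S$,
$$1_UM=1_U\Big[L+\frac\kappa2L_S+\lambda\,(L+\kappa L_S1_S)L\Big]. \tag{B.1}$$

We use the right-hand side to compute symbols. We have
$$\mathbf e_U^\top\,\overline{(L+\kappa L_S1_S)}\,\mathbf 1=t-\kappa(1-t).$$
So the polynomials $f_b$ associated with $A=1_UM$ are $q_b$. Also,
$$\overline L\,\mathbf e_U=\big(\beta+(1-\beta)t,\ -(1-\beta)(1-t)\big)^\top.$$
It follows that
$$\mathbf e_U^\top\overline L^2\mathbf e_U=\beta+(1-\beta)t^2,\qquad \mathbf e_U^\top\overline{L_S1_SL}\,\mathbf e_U=(1-\beta)(1-t)^2.$$
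Hence $1_UM1_U$ has symbol $\alpha(t)\,\mathbf e_U\mathbf e_U^\top$.

Put $\widetilde M=1_UM1_U/(1+\lambda)$, $\tilde\alpha=\alpha/(1+\lambda)$ and $r=1_UMg/(1+\lambda)$. The error $e=u-g$ vanishes on $S$, and the Euler–Lagrange equation is $\widetilde Me=-r$.

*Coercivity.* Assume (A.1) and (A.2), and let $v$ vanish on $S$. Then $\langle v,L_Uv\rangle_U\ge0$, and $L_Sv=\deg_S\cdot v$ on $U$. Thus $\langle v,Lv\rangle_U\ge c\beta\|v\|_U^2$. Moreover,
$$\langle v,LDLv\rangle_U=\pi_U^{-1}\int D(Lv)^2d\mu\ge\|Lv\|_U^2\ge c\beta^2\|v\|_U^2 .$$
Consequently,
$$\langle v,Mv\rangle_U\ge c(\beta+\kappa+\lambda\beta^2)\|v\|_U^2\ge c(1+\lambda)\|v\|_U^2. \tag{B.2}$$
The last step holds because (3.1) gives either $\beta\ge1/(2K)$ or $\kappa\ge(1+\lambda)/(2K)$. In particular, the minimizer is unique.

On $[0,2]$ we also have
$$\alpha(t)\ge\beta(1+\lambda)+\kappa/2=q_S(1)\ge\frac{1+\lambda}{2K}. \tag{B.3}$$
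By (B.1)–(B.3), a fixed interval $I\subset(0,\infty)$, which we take compact, contains both $\tilde\alpha([0,2])$ and the spectrum of $\widetilde M$ on $L^2(\mu_U)$.

Since $q_S$ is affine and $\nu$ has no atoms, $\int q_S^2\,d\nu\ge c\,q_S(1)^2$. Together with $|q_b|\le C(1+\lambda)$ on $[0,2]$, this gives
$$c\le V_S\le C,\qquad V_U\le C. \tag{B.4}$$
Let $\mathcal R$ denote the bracket in (3.2). Then $\mathcal R\ge c\delta^2$.

*Inversion.* Fix a small $\tau>0$ and a polynomial $\Pi$ with $|z\Pi(z)-1|\le\tau$ on $I$. By the spectral theorem,
$$(1-\tau)\|e\|_U\le\|\Pi(\widetilde M)r\|_U\le(1+\tau)\|e\|_U .$$
Apply Proposition A.1 to $A=\Pi(\widetilde M)1_UM/(1+\lambda)$, with $J$ depending on $\tau$. Its polynomials satisfy
$$f_b=\frac{\Pi(\tilde\alpha)\,q_b}{1+\lambda}=(1+O(\tau))\frac{q_b}\alpha\quad\text{on }[0,2].$$
So the second term of $Q$ is $1+O(\tau)$ times the second term of $\mathcal R$.

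The first term of $Q$ is the squared $L^2$ norm of
$$(1+\lambda)^{-1}(\Pi\circ\tilde\alpha)(-\sigma\varepsilon^2\Delta)\,\psi,\qquad \psi=p(-\sigma\varepsilon^2\Delta)g.$$
The function $\psi$ lies in the fixed space spanned by $\Delta g$ and $\Delta^2g$, on which every power of $\Delta$ is bounded. Hence
$$\big\|(\Pi\circ\tilde\alpha)(-\sigma\varepsilon^2\Delta)\psi-\Pi(\tilde\alpha(0))\psi\big\|_{L^2}\le C_\tau\varepsilon^2\|\psi\|_{L^2}.$$
It follows that $Q=(1+O(\tau)+o(1))\mathcal R$.

Since $\rho\to0$, we have $X\to0$ in probability. Using $\mathcal R\ge c\delta^2$, we conclude that $\|e\|_U^2=(1+O(\tau)+o_{\mathbb P}(1))\mathcal R$. As $\tau$ is arbitrary, (3.2) follows.

Finally, write $p=p_1t+p_2t^2$. Linear independence gives $\|\psi\|_{L^2}\asymp|p_1|\varepsilon^2+p_2\varepsilon^4$. We have $p_2\le C(1+\lambda)$ and $|p_1|+p_2\ge p(1)\ge1+\lambda$. These bounds and (B.4) give (3.3). ∎

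### B.2. Proof of Theorem 3.2

We may assume that $\varepsilon$ is small and $k\ge1$, since otherwise the probability bound is vacuous for large $C$.

**Lower bound.** Rescale the energy so that its weights sum to one. It equals $\int uMu\,d\mu$, where
$$M=\sum_{2\le2i\le s}L^iw_{2i}L^i+\sum_{1\le2i+1\le s}L^iL_{w_{2i+1}}L^i .$$
This operator has the form required by Proposition A.1, with $J$ depending only on $s$. Under (A.1) it is bounded by $C$. Every minimizer satisfies $1_UM(u-g)=-1_UMg$, so
$$\|u-g\|_U\ge c\,\|Mg\|_U. \tag{B.5}$$

Let $f_U,f_S$ be the polynomials associated with $M$. Then $f=t(f_U+f_S)=\mathbf e_U^\top\overline M\mathbf 1$ has degree at most $s$. We claim that $f\ne0$.

Let $\pi=(\pi_U,\pi_S)^\top$. Since $\mathbf 1\pi^\top$ is a projection,
$$\overline L^{\,i}=I-(1-t^i)\mathbf 1\pi^\top .$$
Thus the term $E_{2i}$, with weight vector $w$, contributes to $f$ the polynomial
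$$t^i\big(w(U)-(1-t^i)\,\pi\cdot w\big).$$
The term $E_{2i+1}$ contributes
$$t^{i+1}\big(\tilde w(U)-(1-t^i)\,\pi\cdot\tilde w\big),\qquad \tilde w(a)=\sum_bw_{2i+1}(a,b)\pi_b .$$
If $j\ge2$ and $w_j\ne0$, the contribution of $E_j$ has degree exactly $j$, because its coefficient of $t^j$ is a positive average of the weights. The contribution of $E_1$ is $\tilde w(U)t$. This is nonzero when $w_1\neq0$, since $w_1$ is symmetric and $w_1(S,S)=0$. Taking the largest $j$ with $w_j\ne0$ proves the claim.

Write $|\cdot|$ for the Euclidean norm of the coefficients of a polynomial. The normalized weights and $\beta$ range over a compact set, on which $f$ varies continuously. Hence $|f|\ge c$ uniformly, and so $|f_U|+|f_S|\ge c$.

Write $f=\sum_{j=1}^s\theta_jt^j$. Positive definiteness of $G_\infty$ and $\delta_U\asymp\delta_S$ give
$$Q\asymp\sum_{j=1}^s\theta_j^2\varepsilon^{4j}+\delta^2\big(|f_U|^2+|f_S|^2\big)\ge c\,(\varepsilon^{4s}+\delta^2). \tag{B.6}$$
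By Markov's inequality, outside an event of probability $C\rho$, both (A.1) holds and $X$ is below a sufficiently small constant. Proposition A.1 and (B.6) then give $\frac12\sqrt Q\le\|Mg\|_U\le2\sqrt Q$ for all weights at once. With (B.5), this is the first inequality in (3.4).

For the second, let $\varepsilon_*=n^{-1/(d+4s-2)}$. If $\varepsilon\ge\varepsilon_*$, then $\varepsilon^{2s}\ge\varepsilon_*^{2s}$. If $\varepsilon\le\varepsilon_*$, then $\varepsilon^{1-d/2}n^{-1/2}\ge\varepsilon_*^{2s}$, because $d\ge2$.

**Upper bound.** For $M=L^s$ we have $f_b=\pi_bt^{s-1}$ and $f=t^s$. Hence $\|Mg\|_U\le C(\varepsilon^{2s}+\delta)$ on the same event.

Assume also (A.2). If $v$ vanishes on $S$ and $\int v^2d\mu=1$, Jensen's inequality for the spectral measure of $L$ gives
$$\int vL^sv\,d\mu\ge\Big(\int vLv\,d\mu\Big)^s\ge(c\beta)^s.$$
So the minimizer is unique, and $\|u-g\|_U\le C\|Mg\|_U$. ∎

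### B.3. Proof of Proposition 3.3

*The weights.* Partition $\mathbb R^d$ into cubes of side $\ell$. For a cube $\Gamma\subset\Omega$, let $\psi_0=1,\psi_1,\dots$ be an orthonormal basis, in $L^2(\Gamma,dx/|\Gamma|)$, of the polynomials of degree less than $R$. These functions are bounded by $C$ on $\Gamma$. For each type $b$, the matrix
$$\Theta_{ij}=|\Gamma|^{-1}\int_\Gamma\psi_i\psi_j\,d\mu_b$$
has expectation equal to the identity.

Each entry is an average of $n_b$ independent variables whose size and variance are at most $C\ell^{-d}$. For large $C_1$, Bernstein's inequality and a union bound show that all these matrices are within any prescribed small distance of the identity, with probability tending to one.

On the points of type $b$ in $\Gamma$, set $\omega=\sum_i(\Theta^{-1})_{i0}\psi_i$. Set $\omega=1$ at points outside these cubes. Then $|\omega-1|\le\frac12$. On each cube $\Gamma\subset\Omega$, the measure $\omega\mu_b$ integrates polynomials of degree less than $R$ exactly as Lebesgue measure does.

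*Stability.* Define all operators using $\omega\mu_b$. The identity (B.1) is unchanged. The bounds (A.1), (A.2) and (B.2) persist with different constants, and the weighted norms are equivalent to the original ones. Since $\lambda_*\le K+\frac12$, we obtain
$$\|u-g\|_U\le C\max_U|Mg|.$$

*The residual.* Fix $x\in U$. By (B.1), $Mg(x)$ depends only on values within $C\varepsilon$ of $x$, and is bounded by $C$ times their maximum. It vanishes unless $x$ is within $C\varepsilon$ of $\operatorname{supp}g$. In that case, let $\Phi$ be the cubic Taylor polynomial of $g$ at $x$. Then $Mg(x)=M\Phi(x)+O(\varepsilon^4)$.

Let $F$ be a polynomial of degree at most three with bounded coefficients, and let $|z-x|\le C\varepsilon$. On each cube, $\eta_\varepsilon(z-\cdot)F$ differs from a polynomial of degree less than $R$ by at most $C\varepsilon^{-d}(\ell/\varepsilon)^R$. The cubes meeting its support lie in $\Omega$ and have total volume $O(\varepsilon^d)$. Therefore
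$$W_bF(z)=\eta_\varepsilon*F(z)+O\big((\ell/\varepsilon)^R\big).$$
Applying this to each factor of (B.1), including the case $F=1$ for the degrees, gives
$$M\Phi(x)=p(T)\Phi(x)+O\big((\ell/\varepsilon)^R\big).$$

At $\lambda=\lambda_*$, the polynomial $p$ is a multiple of $t^2$. Since $T$ lowers the degree of a polynomial by at least two, $p(T)\Phi=0$. Thus
$$\|u-g\|_U\le C\big(\varepsilon^4+(\ell/\varepsilon)^R\big)\le C\ell^{4R/(R+4)}.\qquad∎$$
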